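\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\SSh}{\ensuremath{\mathcal{SS}}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\fl}[1]{\lfloor #1\rfloor}

\title{Structural sign herdability with shared inputs:\\
a sharp square-root bound on the number of control signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how many independent signals are needed to herd a linear
network on $n$ nodes whose driver nodes are given. Each driver receives a fixed
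linear combination of the signals, with freely designed real coefficients.
Controllability can require $n$ signals. We show that a herdable network always
remains herdable with $\fl{\sqrt n}$ signals, and that for prescribed edge
weights this bound is attained for every $n$. Our main result is that the bound
is sharp, up to an additive constant, even for structural sign (\SSh)
herdability, where the edge magnitudes may also be designed. We construct
explicit acyclic signed digraphs of in-degree at most two that are \SSh{}
herdable but need at least $\fl{\sqrt n}-6$ signals under every choice of
magnitudes. Finally, if each driver may receive at most $q$ signals, the
worst-case number of signals is $\Theta(n/q+\sqrt n)$, uniformly in $q$.
\end{abstract}

\section{Introduction}\label{sec:intro}

A network is controllable if its inputs can steer it to every state. Many tasks
only require all states to exceed a threshold at the same time, and the
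corresponding property is herdability. The weaker goal should need less control
hardware. There are two things to count: the nodes that are actuated, and the
independent signals that must be generated for them. This paper concerns the
second count.

Herdability was introduced by Ruf, Egerstedt and Shamma \cite{ruf18,ruf19}, who
characterized it through the range of the controllability matrix. Sufficient
conditions based on walks were given in \cite{she19}. The choice of actuated
nodes in balanced networks was studied in \cite{meng20}, and clustered networks
and trees were treated in \cite{dpv23}. Pradeep and Tripathy \cite{pt25} defined
structural sign (\SSh) herdability, in which the edge signs are fixed and the
magnitudes are free, and later considered temporal networks \cite{pt26}.
Section~6 of \cite{pt25} proposes graphical criteria for two ways of actuating
several nodes. In the first, all of these nodes share one signal and are called
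leaders. In the second, each has its own signal and is called a driver. We
determine how far the second arrangement can be compressed towards the first.

For controllability, the least number of inputs is the largest geometric
multiplicity of an eigenvalue \cite{zhou17}, which can equal $n$. The minimal
reachability problem \cite{jopt19} has a single target state, but it counts
actuated nodes. The closest earlier result that we know of concerns sign-rank.
For $N$ disjoint paths of $N$ nodes, driven at their first nodes, the least
number of herding signals is the least rank of a real matrix with a prescribed
$N\times N$ sign pattern. Alon, Frankl and R\"odl \cite{afr85} showed that the
worst case lies between about $N/32$ and $N/2$. This gives a nonconstructive
lower bound of order $\sqrt n$, and such examples cannot exceed
$(\frac12+o(1))\sqrt n$. We know of no earlier sublinear upper bound on the
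number of herding signals for general networks.

The paper makes three contributions.
\begin{itemize}
\item \textit{Exact bound for prescribed weights}: Every herdable system with
$n$ states can be herded through the same drivers by $\fl{\sqrt n}$ signals, and
for every $n$ some system needs this many (Theorem~\ref{thm:upper} and
Proposition~\ref{prop:fixed}).
\item \textit{Sharpness for \SSh{} herdability}: Designing the edge magnitudes
saves at most six signals in the worst case. This is shown by an explicit family
of acyclic digraphs of bounded degree (Theorem~\ref{thm:main}).
\item \textit{Effect of limited fan-in}: If a driver may receive at most $q$
signals, the worst case is $\Theta(n/q+\sqrt n)$ (Theorem~\ref{thm:fanin}). In
particular, with one signal per actuated node, as in \cite{pt25}, a linear
number of signals can be necessary.
\end{itemize}

Section~\ref{sec:back} fixes notation and Section~\ref{sec:problem} states the
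problem. Section~\ref{sec:tools} develops the tools for the lower bounds.
Sections~\ref{sec:bounds} and~\ref{sec:fanin} contain the results, and
Section~\ref{sec:concl} concludes. The three theorems are proved in the
appendices. None of the proofs uses the graphical criteria of \cite{pt25}.

\section{Notation and Background}\label{sec:back}

\subsection{Notation and Matrix Theory}
We write $e_i$ for a standard basis vector, $\mathbf 1$ for the all-ones vector
and $[x]_i$ or $x_i$ for an entry of $x$. The notation $x\gg0$ means that every
entry is positive. We use two standard facts. A square matrix is nonsingular if,
in each column, the diagonal entry exceeds the sum of the absolute values of the
other entries \cite{hj13}. A submodule of $\R[z]^r$ of finite codimension $\rho$
over $\R$ equals $D\,\R[z]^r$ for an $r\times r$ polynomial matrix $D$ with
$\deg\det D=\rho$; this follows from the Smith normal form.

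\subsection{Graph Theory}
Let $\G$ be a signed digraph on $n$ nodes. A \emph{realization} of $\G$ is a
matrix $A=[a_{vw}]$ in which $a_{vw}$ has the sign of the edge $(w,v)$ if that
edge exists, and is zero otherwise. The \emph{drivers} form a set $S$ of
$m\ge1$ nodes, and $B$ is the $n\times m$ matrix with columns $e_i$, $i\in S$.
A \emph{source} is a node with no incoming edge.

\subsection{Herdability and Structural Sign Herdability}
The system $\dot x=Ax+Bu$ is \emph{herdable} if, from every initial state and
for every threshold, some input brings all entries of $x$ above the threshold at
a common finite time. Let $\C(A,B)=[B\ AB\ \cdots\ A^{n-1}B]$.

\begin{lemma}[{\cite[Corollary 1]{ruf19}}]\label{lem:test}
A pair $(A,B)$ is herdable if and only if $\im\C(A,B)$ contains a vector
$x\gg0$.
\end{lemma}

Following \cite{pt25}, the pair $(\G,S)$ is \emph{\SSh{} herdable} if $(A,B)$ is
herdable for at least one realization $A$ of $\G$.

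\section{Motivation and Problem Statement}\label{sec:problem}

Suppose that the $m$ inputs are produced from $r$ signals $\omega\in\R^r$ by
$u=K\omega$. We call $K\in\R^{m\times r}$ a \emph{wiring}. Its \emph{fan-in} is
the largest number of nonzero entries in a row. The wiring \emph{herds} $(A,B)$
if $(A,BK)$ is herdable. Independent drivers correspond to $K=I$, and leaders
with a common input correspond to $r=1$. The vectors in $\im\C(A,BK)$ are
exactly the finite sums
\begin{equation}\label{eq:state}
x=\sum_{k\ge0}A^kB\delta_k,\qquad \delta_k\in\im K .
\end{equation}

\begin{definition}
For an \SSh{} herdable pair $(\G,S)$, let $\nu(\G,S)$ be the least $r$ such that
some wiring with $r$ columns herds some realization of $\G$. Define
$\nu_q(\G,S)$ in the same way, using only wirings of fan-in at most $q$. Let
$\sigma(n)$ and $\sigma_q(n)$ be the maxima of $\nu$ and $\nu_q$ over all \SSh{}
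herdable pairs on $n$ nodes.
\end{definition}

Adding an isolated driver preserves herdability and cannot reduce the number of
signals needed. Examples on fewer than $n$ nodes therefore give lower bounds for
$n$ nodes.

\begin{example}\label{ex:chain}
Take drivers $p_1,\dots,p_m$, $m\ge2$, and attach to each a path of two positive
edges. For $i<m$, add nodes $c_i,c_i'$, a positive edge $(p_i,c_i)$, and
negative edges $(p_{i+1},c_i)$ and $(c_i,c_i')$. There are $n=5m-2$ nodes. Let
$a_i$ and $b_i$ be the magnitudes of $(p_i,c_i)$ and $(p_{i+1},c_i)$. The state
\eqref{eq:state} is positive exactly when $\delta_0,\delta_1,\delta_2\gg0$ and
\[
\frac{[\delta_1]_{i+1}}{[\delta_1]_i}<\frac{a_i}{b_i}<
\frac{[\delta_2]_{i+1}}{[\delta_2]_i}\qquad(1\le i<m).
\]
The ratios $[\delta_2]_i/[\delta_1]_i$ must then be distinct. Drivers that
receive multiples of one signal have equal ratios, so $\nu_1=m$. On the other
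hand, $\delta_0=\delta_1=\mathbf 1$, $\delta_2=(1,\dots,m)^\top$ and
$a_i/b_i=1+1/(2i)$ satisfy the conditions. Hence $\nu=\nu_2=2$.
\end{example}

Mixing signals can thus save almost all of them. This raises two questions.
\begin{itemize}
\item How many signals always suffice, and does the freedom to choose the
magnitudes lower this number?
\item How does the answer depend on the fan-in?
\end{itemize}

\section{Tools for Lower Bounds in Acyclic Networks}\label{sec:tools}

In this section the digraph is acyclic and its drivers are exactly its sources.

\subsection{Node sequences}
Fix a realization $A$ and a finitely supported sequence
$\delta=(\delta_k)_{k\ge0}$ in $\R^m$. To each node $v$ assign the sequence
$\xi_v(k)=[\sum_{j\ge0}A^jB\delta_{k+j}]_v$, $k\ge0$. The state
$x=\sum_kA^kB\delta_k$ has entries $x_v=\xi_v(0)$, and
\begin{equation}\label{eq:rec}
\xi_i(k)=[\delta_k]_i\quad(i\in S),\qquad
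\xi_v(k)=\sum_wa_{vw}\,\xi_w(k+1)\quad(v\notin S).
\end{equation}
So the driver sequences are arbitrary, and each edge shifts a sequence by one
place. When $\xi_v(1)\neq0$, put $\gamma(v)=\xi_v(2)/\xi_v(1)$.

A \emph{tail} of length $\ell$ at $v$ is a path $v=v^0\to v^1\to\dots\to v^\ell$
of positive edges, in which $v^1,\dots,v^\ell$ are new nodes with no other
incoming edges. By \eqref{eq:rec}, the sequence of $v^j$ is a positive multiple
of $\xi_v(\,\cdot+j)$. Therefore
\begin{equation}\label{eq:tail}
\operatorname{sign}x_{v^j}=\operatorname{sign}\xi_v(j),\qquad
\gamma(v^j)=\xi_v(j+2)/\xi_v(j+1).
\end{equation}

\subsection{Marked digraphs}
It is convenient to let some nodes have negative targets. A \emph{marked
digraph} $\HH$ is a signed digraph with a mark $\tau_v\in\{+1,-1\}$ on each
node. A pair $(A,\delta)$ is \emph{admissible} if $A$ realizes $\HH$ and
$\tau_vx_v>0$ for all $v$. Let $\HH^\tau$ be obtained by reversing the sign of
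each edge whose ends have different marks. This is the usual gauge
transformation of signed networks \cite{alt13}.

\begin{lemma}\label{lem:switch}
If $\HH$ has an admissible pair, then $(\HH^\tau,S)$ is \SSh{} herdable. If a
wiring $K$ herds a realization of $\HH^\tau$, then $\HH$ has an admissible pair
with all $\delta_k\in\im K'$, where $K'$ differs from $K$ only in the signs of
some rows.
\end{lemma}
\begin{proof}
Let $\Sigma=\operatorname{diag}(\tau_v)$, and let $\Sigma_S$ be its restriction
to $S$. The map $A\mapsto\Sigma A\Sigma$ exchanges the realizations of $\HH$ and
$\HH^\tau$, and
\[
\Sigma\sum_kA^kB\delta_k=\sum_k(\Sigma A\Sigma)^kB\,\Sigma_S\delta_k .
\]
Both claims follow from Lemma~\ref{lem:test} and \eqref{eq:state}, with
$K'=\Sigma_SK$.
\end{proof}

\subsection{Comparators}
The \emph{comparator} $[v\succ w]$ consists of two new nodes $c,c'$, positive
edges $(v,c)$ and $(c,c')$, and a negative edge $(w,c)$. Its first node $c$ is
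marked negative and $c'$ is marked positive. Adding it changes no other
sequence.

\begin{lemma}\label{lem:comp}
Suppose that $\xi_v(1),\xi_w(1),\xi_w(2)>0$. The magnitudes in $[v\succ w]$ can
be chosen to meet its two marks if and only if $\gamma(v)>\gamma(w)$.
\end{lemma}
\begin{proof}
Let $a$ and $b$ be the magnitudes of $(v,c)$ and $(w,c)$. The marks require
$a\xi_v(1)<b\xi_w(1)$ and $a\xi_v(2)>b\xi_w(2)$, that is,
$\xi_v(1)/\xi_w(1)<b/a<\xi_v(2)/\xi_w(2)$. This interval is nonempty exactly
when $\gamma(v)>\gamma(w)$.
\end{proof}

\section{Upper and Lower Bounds on the Number of Signals}\label{sec:bounds}

\subsection{Prescribed edge weights}

\begin{theorem}\label{thm:upper}
Let $(A,B)$ be any herdable pair, and let
$\rho=\operatorname{rank}\C(A,B)\le n$. Some wiring with at most
$\fl{\sqrt\rho}$ columns herds $(A,B)$.
\end{theorem}

Appendix~\ref{app:upper} contains the proof. The wiring may depend on $A$, and
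its entries may have either sign.

\begin{proposition}\label{prop:fixed}
For every $n$ there is a herdable pair $(A,B)$ with $n$ states, where the
columns of $B$ are standard basis vectors, that is not herded by any wiring with
fewer than $\fl{\sqrt n}$ columns.
\end{proposition}
\begin{proof}
We may assume that $n=r^2$ with $r\ge2$. Take $\R^{r\times r}$ as the state
space, and write a state as $[\,c\mid X\,]$, where $c$ is its first column. Let
$A$ shift the columns one place to the right, discarding the last, and let
$B\delta=[\,\delta\mid0\,]$. The states \eqref{eq:state} are the matrices with
all columns in $\im K$. In particular, $(A,B)$ is controllable. It remains to
choose coordinates in which every positive state is a nonsingular matrix.

Let the columns of $X_0\in\R^{r\times(r-1)}$ be a basis of $\mathbf 1^\perp$.
There is an open ball $U$ around $X_0$ in which every matrix has rank $r-1$ and
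a strictly positive left null vector. Choose a basis $X_1,\dots,X_{r(r-1)}$ of
$\R^{r\times(r-1)}$ inside $U$. Use the matrices $[\,e_i\mid0\,]$ and
$[\,0\mid X_j\,]$ as the standard basis of the state space. A positive state is
then $[\,c\mid X\,]$, where $c\gg0$ and $X$ is a positive multiple of a point of
$U$. The positive left null vector of $X$ is not orthogonal to $c$, so
$[\,c\mid X\,]$ is nonsingular.
\end{proof}

\subsection{Free edge magnitudes}\label{sec:construction}

Proposition~\ref{prop:fixed} uses tuned weights. For \SSh{} herdability, the
signs alone must force a nonsingular $r\times r$ matrix, and there are only
$O(r)$ nodes to spare beyond $r^2$. We force the matrix to be diagonally
dominant. A node followed by a tail applies the same weights at every place of a
sequence, so about $r^2$ inequalities can be imposed at one node each. These
inequalities involve only $O(r)$ parameters, which the remaining nodes control.

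For $r\ge2$, define the marked digraph $\HH_r$ as follows.
\begin{enumerate}
\item The drivers are $p_0,\dots,p_{r-1}$ and $y$. The tail at $p_0$ has length
$r+5$, and the tail at $p_{r-1}$ has length $r+3$. Every other $p_i$ has a tail
of length $4$, and $y$ has a tail of length $2$.
\item For $1\le i\le r-1$, a node $h_i$ has positive edges from $p_{i-1}$ and
$p_{i-1}^1$. A node $t_i$ has a positive edge from $p_i^2$, a negative edge from
$h_i$, and a tail of length $r+2$.
\item A node $\hat y$ has a positive edge from $y^1$, a negative edge from $y$,
and a tail of length $2$.
\item The comparators are $[h_i\succ p_{r-1}^{i+4}]$ for $1\le i\le r-1$,
together with $[p_0^4\succ y]$, $[p_0^4\succ\hat y]$ and
$[y^2\succ p_{r-1}^4]$.
\item The negative marks are on all the nodes $p_i^4$, $t_i$, $t_i^1$, $t_i^2$
and on the first node of each comparator. All other marks are positive.
\end{enumerate}
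The first four items contribute $7r+3$, $(r-1)(r+4)$, $3$ and $2(r+2)$ nodes,
for a total of $r^2+12r+6$. The digraph is acyclic, with in-degree at most two
and out-degree at most three.

\begin{theorem}\label{thm:main}
For every $r\ge2$, the signed digraph $\HH_r^\tau$ is \SSh{} herdable, and no
wiring with fewer than $r$ columns herds any of its realizations. Consequently,
for every $n\ge1$,
\[
\fl{\sqrt n}-6\;\le\;\sigma(n)\;\le\;\fl{\sqrt n}.
\]
\end{theorem}

Appendix~\ref{app:main} contains the proof.

\begin{remark}
One might try to merge the two criteria in \cite[Section 6]{pt25} by asking that
each signal cover some nodes with walks that have a common sign at each length,
and that every node be covered. This condition is far from sufficient when
signals are shared. If every node is reachable from a driver, two signals wired
to all drivers satisfy it: one takes the positive walks and the other takes the
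negative walks. Yet $\HH_r^\tau$ needs $r$ signals.
\end{remark}

\section{\SSh{} Herdability with Limited Fan-in}\label{sec:fanin}

In Theorem~\ref{thm:upper}, a driver may receive all the signals.
Example~\ref{ex:chain} shows that some mixing is necessary, since it gives
$\sigma_1(n)\ge\fl{(n+2)/5}$. We now determine the order of the whole tradeoff.

\begin{proposition}\label{prop:fanin}
Let $(A,B)$ be a herdable pair with $n$ states, and let $q\ge1$. Some wiring
with fan-in at most $q$ and at most $n/(q+1)+q$ columns herds $(A,B)$.
\end{proposition}
\begin{proof}
Start with $V=\{0\}$. While some column $b_i$ of $B$ makes
$b_i,Ab_i,\dots,A^qb_i$ linearly independent modulo $V$, select $i$ and replace
$V$ by $V+\im\C(A,b_i)$. The space $V$ stays $A$-invariant and gains at least
$q+1$ dimensions at each step. So at most $n/(q+1)$ indices are selected.

At the end, for each unselected $i$, the vectors $b_i,\dots,A^{q-1}b_i$ span
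$\im\C(A,b_i)$ modulo $V$. A positive vector in $\im\C(A,B)$ can therefore be
written as $x'+\sum_{k<q}A^kB\delta_k$, where $x'\in V$ and each $\delta_k$ is
supported on the unselected indices. Take as the columns of $K$ the vectors
$\delta_0,\dots,\delta_{q-1}$ and the vectors $e_i$ for the selected $i$.
\end{proof}

\begin{theorem}\label{thm:fanin}
There is an absolute constant $c_0>0$ such that, for all $n,q\ge1$,
\[
c_0\Big(\frac nq+\sqrt n\Big)\;\le\;\sigma_q(n)\;\le\;\frac nq+\sqrt n .
\]
Moreover, $\sigma_q(n)>n/(70q)$ whenever $n\ge14\cdot2^{17}q$. The lower bounds
hold already for acyclic digraphs of in-degree at most two.
\end{theorem}

Appendix~\ref{app:fanin} contains the proof. The lower bound of order $n/q$ is
obtained by counting sign patterns, in the manner of \cite{afr85}, and is not
explicit.

\section{Conclusion}\label{sec:concl}

However many drivers a herdable network has, $\fl{\sqrt n}$ signals suffice to
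herd it. This is the exact worst case for prescribed weights, and it is within
six of the worst case for \SSh{} herdability. The saving depends on mixing
signals at the drivers: with fan-in $q$, the worst case has order $n/q+\sqrt n$.
We have not determined the exact value of $\sigma(n)$ among the seven remaining
possibilities, nor the best constants in Theorem~\ref{thm:fanin}.

\appendix

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Choose a herding wiring $K$ with the least number $r$ of columns. We show that
$r^2\le\rho$. This is clear if $r=1$, so let $r\ge2$. Let $b_1,\dots,b_r$ be the
columns of $BK$, and define
\[
\Phi:\R[z]^r\to\R^n,\qquad \Phi(\varphi)=\sum_{i=1}^r\varphi_i(A)\,b_i .
\]
The image of $\Phi$ is $\im\C(A,BK)$, which has dimension at most $\rho$. Its
kernel is a submodule, so it equals $D\,\R[z]^r$ for a nonsingular polynomial
matrix $D$ with $\deg\det D\le\rho$. Write $D=fD_0$, where $f$ is the greatest
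common divisor of the entries of $D$. Since $f^r$ divides $\det D$, we have
$r\deg f\le\rho$. It suffices to prove that $\deg f\ge r$. Suppose instead that
$\deg f<r$.

Call a nonzero $\lambda\in\R^r$ \emph{good} if the entries of $\lambda^\top D_0$
have no common complex root. Any such root $\zeta$ is one of the finitely many
roots of $\det D_0$. For each of these, $D_0(\zeta)\ne0$, because the entries of
$D_0$ are coprime. The equation $\lambda^\top D_0(\zeta)=0$ therefore defines a
proper subspace of $\R^r$. Hence the good vectors are dense.

Choose $\varphi$ with $\Phi(\varphi)\gg0$. The residues of
$\varphi_1,\dots,\varphi_r$ modulo $f$ lie in a real vector space of dimension
less than $r$. So $f$ divides $\lambda_0^\top\varphi$ for some unit vector
$\lambda_0$. For $\lambda$ near $\lambda_0$, put
\[
\varphi_\lambda=\varphi-
\frac{(\lambda-\lambda_0)^\top\varphi}{\lambda^\top\lambda_0}\,\lambda_0 .
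\]
Then $\lambda^\top\varphi_\lambda=\lambda_0^\top\varphi$ is divisible by $f$.
Also $\Phi(\varphi_\lambda)\to\Phi(\varphi)$ as $\lambda\to\lambda_0$. Fix a
good $\lambda$ with $\Phi(\varphi_\lambda)\gg0$.

By B\'ezout's identity, some $\chi\in\R[z]^r$ satisfies
$\lambda^\top D_0\chi=\lambda^\top\varphi_\lambda/f$. The vector
$\psi=\varphi_\lambda-D\chi$ then has
\[
\Phi(\psi)=\Phi(\varphi_\lambda)\gg0,\qquad\lambda^\top\psi=0 .
\]
Let the columns of $L\in\R^{r\times(r-1)}$ be a basis of $\lambda^\perp$. Every
coefficient vector of $\psi$ lies in $\im L$, so $\Phi(\psi)\in\im\C(A,BKL)$.
Thus $KL$ is a herding wiring with $r-1$ columns, a contradiction. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Consider any realization of $\HH_r$ and any $\delta$. Write $P_i=\xi_{p_i}$ and
$Y=\xi_y$. By \eqref{eq:rec}, there are numbers $\beta_i,\kappa_i,\alpha>0$,
determined by the realization, such that the following hold up to positive
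factors independent of $k$:
\begin{align}
\xi_{h_i}(k)&=P_{i-1}(k+2)+\beta_iP_{i-1}(k+1),\label{eq:h}\\
\xi_{t_i}(k)&=P_i(k+3)-\kappa_i\big(P_{i-1}(k+3)+\beta_iP_{i-1}(k+2)\big),\notag\\
\xi_{\hat y}(k)&=\hat Y(k):=Y(k+2)-\alpha Y(k+1).\notag
\end{align}
Replace $P_i$ by $P_i/(\kappa_1\cdots\kappa_i)$. This affects no sign, no ratio
within a sequence, and no rank. The state of $t_i^j$ then has the sign of
$T_i(j+3)$, where
\[
T_i(k)=P_i(k)-P_{i-1}(k)-\beta_iP_{i-1}(k-1).
\]
We abbreviate $F=P_{r-1}$.

\subsection*{Every admissible pair has rank at least $r$}

Suppose that the pair is admissible. By \eqref{eq:tail}, the marks include
\begin{align}
&P_i(2)>0,\quad P_i(3)>0,\quad P_i(4)<0&&(0\le i\le r-1),\label{m1}\\
&T_i(5)<0,\quad T_i(k)>0&&(1\le i\le r-1,\ 6\le k\le r+5),\label{m2}\\
&F(5)>0,\quad P_0(k)>0&&(5\le k\le r+5),\label{m3}\\
&Y(1),Y(2)>0,\quad\hat Y(0),\hat Y(1),\hat Y(2)>0.\label{m4}
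\end{align}

\emph{Step 1: positivity.} The inequalities $T_i(5)<0$ and $P_{i-1}(4)<0$ give
$P_i(5)<P_{i-1}(5)$. Hence
\begin{equation}\label{eq:five}
P_0(5)>P_1(5)>\dots>P_{r-1}(5)=F(5)>0 .
\end{equation}
Induction on $i$, using \eqref{m2} and \eqref{m3}, now gives $P_i(k)>0$ for all
$i$ and $5\le k\le r+5$. Put $\Delta_0=P_0$ and $\Delta_i=P_i-P_{i-1}$. For
$6\le k\le r+5$ we obtain
\begin{equation}\label{eq:delta}
\Delta_0(k)>0,\qquad\Delta_i(k)>\beta_iP_{i-1}(k-1)>0\ \ (i\ge1),\qquad
\sum_{i=0}^{r-1}\Delta_i(k)=F(k).
\end{equation}
Let $s_i=\Delta_i(i+6)/F(i+6)$ for $0\le i\le r-1$.

\emph{Step 2: $s_0>1/2$.} By \eqref{m4}, $Y(3)>0$ and $Y(4)>0$. The inequality
$\hat Y(0)>0$ says that $\alpha<\gamma(y)$, and $Y(2)>0$ gives
$\hat Y(1)<Y(3)$. Therefore
\[
\gamma(y^2)=\frac{Y(4)}{Y(3)}=\frac{\hat Y(2)}{Y(3)}+\alpha
<\gamma(\hat y)+\gamma(y).
\]
Lemma~\ref{lem:comp} applies to the last three comparators and yields
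\[
\frac{F(6)}{F(5)}<\gamma(y^2)<\gamma(\hat y)+\gamma(y)
<2\,\frac{P_0(6)}{P_0(5)} .
\]
With \eqref{eq:five}, this gives $s_0=P_0(6)/F(6)>P_0(5)/(2F(5))>1/2$.

\emph{Step 3: $s_i>s_{i-1}$.} Let $1\le i\le r-1$. By \eqref{eq:h} and
\eqref{m1}, we have $\xi_{h_i}(1)>0$ and
\[
\gamma(h_i)=\frac{P_{i-1}(4)+\beta_iP_{i-1}(3)}{P_{i-1}(3)+\beta_iP_{i-1}(2)}
<\beta_i .
\]
The comparator $[h_i\succ p_{r-1}^{i+4}]$ therefore forces
$F(i+6)<\beta_iF(i+5)$. Since $i+5\ge6$, \eqref{eq:delta} gives
\[
\Delta_i(i+6)>\beta_iP_{i-1}(i+5)\ge\beta_i\Delta_{i-1}(i+5).
\]
Dividing these two inequalities shows that $s_i>s_{i-1}$.

\emph{Step 4: rank.} The matrix $[\Delta_i(j+6)]_{0\le i,j\le r-1}$ has positive
entries. By Steps 2 and 3, each diagonal entry exceeds half of its column sum.
So the matrix is nonsingular, and so is $[P_i(j+6)]$, which differs from it by
row operations. Up to row scaling, $[P_i(j+6)]$ is a submatrix of
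$[\delta_6\ \cdots\ \delta_{r+5}]$. These $r$ vectors are therefore linearly
independent. By Lemma~\ref{lem:switch}, every wiring that herds a realization of
$\HH_r^\tau$ has rank at least $r$.

\subsection*{An admissible pair exists}

Put $\beta_i=2^{-ri(i+1)}$ for $0\le i\le r-1$, so that $\beta_0=1$. Let $E_j$
be the $j$th elementary symmetric polynomial in $\beta_0,\dots,\beta_{r-1}$. We
first show that
\begin{equation}\label{eq:E}
E_1\le\tfrac54,\qquad E_{i+1}<\beta_iE_i\quad(1\le i\le r-1).
\end{equation}
Let $\pi_j=\beta_0\cdots\beta_{j-1}$ and $\theta_j=4^{-rj}$. For
$1\le j\le r-1$ we have $\beta_j/\beta_{j-1}=\theta_j$. The largest term of
$E_j$ is $\pi_j$, the second largest is $\pi_j\theta_j$, and there are at most
$2^r$ terms. Hence
\[
1+\theta_j\le E_j/\pi_j\le1+2^r\theta_j .
\]
The upper bound also holds for $j=r$, since $E_r=\pi_r$. It gives
$E_1\le1+2^{-r}\le5/4$. Since $2^r\theta_{i+1}<\theta_i$, we also get
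$E_{i+1}/\pi_{i+1}<E_i/\pi_i$. This proves \eqref{eq:E}.

Give the edge $(p_{i-1},h_i)$ magnitude $\beta_i$ and the edge $(y,\hat y)$
magnitude $\alpha=3/4$. Give all other edges outside the comparators magnitude
$1$, so that $\kappa_i=1$. For a parameter $\eta>0$, set
\begin{align*}
&(P_i(0),\dots,P_i(4))=(1,1,\eta,1,-\eta)\qquad(0\le i\le r-1),\\
&P_0(5)=P_0(6)=1,\qquad P_0(k)=\eta\quad(7\le k\le r+5),\\
&(Y(0),\dots,Y(4))=(1,5,4,30,45).
\end{align*}
For $i=1,\dots,r-1$ in turn, define $P_i(5),\dots,P_i(r+5)$ by the equations
$T_i(5)=-\eta$ and $T_i(k)=\eta$ for $6\le k\le r+5$. All remaining entries of
the driver sequences are zero.

The entries depend continuously on $\eta$. At $\eta=0$, the recursion gives
\[
\sum_{j=0}^{r}P_i(j+5)z^j=\prod_{l=0}^{i}(1+\beta_lz).
\]
Thus $F(j+5)\to E_j>0$ for $0\le j\le r$ as $\eta\to0$. Moreover,
\[
x_{h_i}=\eta+\beta_i,\quad T_i(3)=-\beta_i\eta,\quad T_i(4)=-\beta_i,\quad
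(\hat Y(0),\hat Y(1),\hat Y(2))=(\tfrac14,27,\tfrac{45}2).
\]
So every mark outside the comparators is met when $\eta$ is small. For the
comparators, the positivity hypotheses of Lemma~\ref{lem:comp} hold, and
\eqref{eq:E} gives
\begin{gather*}
\gamma(h_i)=\frac{\beta_i-\eta}{1+\beta_i\eta}\to\beta_i,\qquad
\gamma(p_{r-1}^{i+4})\to\frac{E_{i+1}}{E_i}<\beta_i,\\
\gamma(p_0^4)=1,\quad\gamma(y)=\tfrac45,\quad\gamma(\hat y)=\tfrac56,\qquad
\gamma(y^2)=\tfrac32,\quad\gamma(p_{r-1}^4)\to E_1\le\tfrac54 .
\end{gather*}
For small $\eta$, all the required comparisons hold strictly, and
Lemma~\ref{lem:comp} supplies the remaining magnitudes. By
Lemma~\ref{lem:switch}, $\HH_r^\tau$ is \SSh{} herdable.

\subsection*{The bounds on $\sigma(n)$}

The upper bound follows by applying Theorem~\ref{thm:upper} to a herdable
realization. The lower bound is trivial for $n<64$. For $n\ge64$, take
$r=\fl{\sqrt n}-6\ge2$. Then $\HH_r^\tau$ has $r^2+12r+6<(r+6)^2\le n$ nodes,
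and we pad it with isolated drivers. \qed

\section{Proof of Theorem~\ref{thm:fanin}}\label{app:fanin}

\emph{Upper bound.} Fix a herdable realization. If $q\le\sqrt n$, apply
Proposition~\ref{prop:fanin}. If $q>\sqrt n$, the wiring of
Theorem~\ref{thm:upper} has fewer than $q$ columns, so its fan-in is less than
$q$.

\emph{Lower bound.} We use Warren's theorem \cite{warren68}: if $M\ge N$, then
$M$ real polynomials of degree at most $d$ in $N$ variables take at most
$(4\mathrm edM/N)^N$ sign patterns in $\{+,-\}^M$.

Let $m\ge2^{17}$ and $\ell=4q$. Take drivers $p_1,\dots,p_m$, each with a tail
of length $\ell+1$, and mark all these nodes positive. Write $P_i=\xi_{p_i}$.
For each $k\in\{0,\dots,\ell-1\}$, choose a linear order on $\{1,\dots,m\}$. Add
the comparator $[p_i^k\succ p_j^k]$ whenever $i$ immediately follows $j$ in that
order. The resulting digraph has
\[
m(\ell+2)+2(m-1)\ell\le14mq
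\]
nodes. By Lemma~\ref{lem:comp}, in every admissible pair the ratios
$P_i(k+2)/P_i(k+1)$ are strictly ordered as prescribed, for each $k$. These
ratios can be assigned arbitrary positive values, so an admissible pair exists.
Lemma~\ref{lem:switch} thus gives an \SSh{} herdable digraph for each of the
$(m!)^\ell$ tuples of orders.

Suppose that each of these digraphs has $\nu_q\le r:=\fl{m/5}$. By
Lemma~\ref{lem:switch}, each tuple is then produced by a positive matrix
\[
[P_i(k)]_{1\le i\le m,\ 1\le k\le\ell+1}=KW,
\]
where $K\in\R^{m\times r}$ has fan-in at most $q$ and
$W\in\R^{r\times(\ell+1)}$. Describe each row of $K$ by $q$ column indices,
with repetition allowed, and $q$ real coefficients. There are at most $m^{mq}$
choices of indices. Once they are fixed, the number of real variables is
$mq+r(4q+1)\le2mq$. Add dummy variables to make it $N=2mq$.

The tuple of orders is determined by the signs of the nonzero quantities
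\[
P_i(k+2)P_j(k+1)-P_j(k+2)P_i(k+1)\qquad(i<j,\ 0\le k<\ell).
\]
These are $M=2qm(m-1)$ polynomials of degree at most $4$ in the $N$ variables,
and $M/N=m-1$. Warren's theorem gives
\[
(m/\mathrm e)^{4mq}\le(m!)^{\ell}\le m^{mq}\,(16\mathrm e m)^{2mq}.
\]
This implies $m\le256\,\mathrm e^6<2^{17}$, a contradiction. So one of the
digraphs has $\nu_q\ge\fl{m/5}+1\ge(m+1)/5$.

If $n\ge14\cdot2^{17}q$, take $m=\fl{n/(14q)}$ and pad with isolated drivers.
This gives $\sigma_q(n)>n/(70q)$. Otherwise $\sigma_q(n)\ge1>2^{-21}n/q$.
Finally, Theorem~\ref{thm:main} gives
$\sigma_q(n)\ge\sigma(n)\ge\max\{1,\fl{\sqrt n}-6\}\ge\sqrt n/8$. Together these
bounds prove the theorem with $c_0=2^{-22}$. \qed

\end{document}
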